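# Updating Sparse Linear Systems Faster than Their Cholesky Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** When an active set method binds or frees a variable, updating a nested dissection Cholesky factor takes order $n$ operations on a two-dimensional mesh and order $n^{4/3}$ on a three-dimensional mesh. We show that in exact arithmetic neither cost is a barrier. For a nonsingular matrix whose graph remains planar, or excludes a fixed minor, we can change an entry, obtain the determinant, or obtain any entry of the inverse in $O(n^{0.808})$ operations. The algorithm is deterministic, works over every field, and meets this bound in the worst case. A randomized version allows singular matrices and maintains the rank and, for real symmetric matrices, the inertia. It also maintains the exact size of a maximum matching in a changing planar graph in sublinear time. On three-dimensional meshes, a second algorithm performs the complete iterations of a direct active set method for definite or indefinite quadratic programs in $O(n^{1.209})$ amortized operations per change of the active set. Both algorithms use fast matrix multiplication and need more storage than one Cholesky factor.

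**Keywords:** quadratic programming, active set methods, sparse matrix updates, nested dissection, dynamic algorithms, planar graphs

## 1 Introduction

### 1.1 The problem

We study the linear algebra behind active set methods for

$$\min\ q(x)=\tfrac12x^TAx+b^Tx,\qquad l\le x\le u, \tag{1}$$

where $A$ is a sparse symmetric matrix of order $n$. Such a method solves systems with the principal submatrix $A_F$ belonging to a set $F$ of free variables. The set changes one index at a time, and each change depends on the preceding answers.

Coleman and Hulbert [4] showed how to update the Cholesky factor of $A_F$ inside one static data structure; see also Davis and Hager [5]. Suppose the graph of $A$ has separators of size $N=n^\gamma$, with $\gamma\ge1/2$, and is ordered by nested dissection [16]. The factor then has a dense block of order $N$, and one update can change all of it. Keeping the factor therefore costs order $N^2$ operations per update. We ask whether the information that the factor provides can be maintained for less.

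It can. If matrices of order $m$ can be multiplied in $O(m^\omega)$ operations, our main result (Theorem 3.4) replaces $N^2$ by

$$N^{1+1/(4-\omega)}\log n .$$

The exponent is below 2 for every $\omega<3$. Table 1 lists the consequences. The matrix need not be definite, diagonally dominant, or well conditioned. In the first three rows its graph may change, provided that it stays in the class.

**Table 1: Operations per Update or Query**

| graph | task | updating the factor | this paper |
|---|---|---|---|
| planar, minor-free, 2D mesh | inverse entries, determinant (nonsingular case) | $n$ | $n^{0.808}$ |
| planar, minor-free, 2D mesh | rank; inertia (real symmetric case) | | $n^{0.808}$, randomized |
| 3D mesh | inverse entries, determinant (nonsingular case) | $n^{4/3}$ | $n^{1.077}$ |
| 3D mesh | complete iteration of algorithm *GSA* of [4] | $n^{4/3}$ | $n^{1.209}$, amortized |

The last bound is smaller than the size of the Cholesky factor. In two dimensions we do not accelerate a complete iteration, since writing down a search direction already takes order $n$ operations. We count exact arithmetic operations and make no claim about rounding errors.

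Several lines of work are related. Gill, Murray, Saunders, and Wright [10] kept one sparse factorization fixed and collected the changes in a small dense Schur complement. For dense matrices of order $m$, Sankowski [20] combined postponed updates with fast multiplication. Van den Brand, Nanongkai, and Saranurak [3] used two levels of postponement to reach $O(m^{1.407})$ operations per entry update or query. We borrow these ideas, but the dense bounds themselves are worse than Cholesky updating on the graphs in Table 1.

For Laplacians with separators of size $O(\sqrt n)$, Goranci, Henzinger, and Peng [11] maintained *approximate* effective resistances in roughly $\sqrt n$ time per operation. Dong et al. [6] used approximate Schur complements in planar flow algorithms. For exact answers, [11] showed that the online matrix-vector conjecture rules out having both $O(n^{1/2-\delta})$ update time and $O(n^{1-\delta})$ query time. Sublinear exact algorithms exist for some combinatorial problems on these graphs, such as reachability; see Karczmarz and Włodarczyk [14]. We know of no earlier algorithm with both update and query cost $O(n^{1-\delta})$ for exact planar linear systems, even Laplacian ones, or for maximum matching in general planar graphs.

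Our main tool is a representation of the solution of a system with $\rho$ sparse right-hand sides. It is built without computing most of the $n\rho$ solution entries, yet it delivers any row in $O(\rho^2)$ operations. We show that the accumulated corrections to the inverse can all be stored in this form.

Section 2 develops this representation, and Section 3 gives the dynamic algorithm. Section 4 treats free sets and singular matrices. Section 5 treats complete iterations. Section 6 gives evidence about the limits of such algorithms, and Section 7 lists some remaining questions.

### 1.2 Notation and Background

For an index set $S$, let $Z_S$ have the columns $e_t$, $t\in S$. We write $M_S=Z_S^TMZ_S$ and $D_S=Z_SZ_S^T$. Row $t$ of $W$ is $W_{t*}$. The empty matrix counts as nonsingular and positive definite.

An *operation* is a field operation, a comparison with zero, or an operation on indices. We fix $\omega\in(2,3)$ such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. Our numerical exponents use $\omega=2.372$ [24]. The inverse, the determinant, and a largest nonsingular submatrix can be found within the same bound [12]. Splitting into blocks shows that, for $\rho\le m$, the product of an $m\times m$ matrix and an $m\times\rho$ matrix costs $O(m^2\rho^{\omega-2})$.

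Fix $\gamma\in[1/2,1)$ and a class $\mathcal G$ of graphs that is closed under subgraphs. We assume that each member with $m$ vertices has $O(m)$ edges and a vertex partition $V_1,S,V_2$ with

$$|V_1|,|V_2|\le 2m/3,\qquad |S|=O(m^\gamma),$$

and no edge between $V_1$ and $V_2$. We also assume that the partition can be found deterministically in $O(m^{5/4})$ time.

These assumptions hold with $\gamma=1/2$ for planar graphs [17] and for graphs excluding a fixed minor [15]. They hold with $\gamma=1-1/d$ for $d$-dimensional *meshes*, $d\ge2$ [8]. By a mesh we mean a subgraph of a grid with given coordinates, a bounded stencil, and a bounded number of unknowns per point.

We will need to attach auxiliary variables to a matrix. Suppose that its indices, apart from a bounded number of *dense* indices, are divided into $n$ fixed groups of bounded size. Join two groups when a nonzero entry links them. We call the matrix *admissible* if the resulting graph is in $\mathcal G$. In particular, a matrix whose own graph is in $\mathcal G$ is admissible. Throughout, $N=n^\gamma$ and $n$ is sufficiently large.

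An *update* changes a bounded number of entries simultaneously. A *query* asks for one entry of the inverse.

We use the Woodbury identity in the following form. Let $G=M^{-1}$ and $M'=M+Z_\Sigma\Delta Z_\Sigma^T$. Then $\det M'=\det M\cdot\det(I+\Delta G_\Sigma)$. If $M'$ is nonsingular, then

$$M'^{-1}=G-GZ_\Sigma QZ_\Sigma^TG,\qquad Q=(I+\Delta G_\Sigma)^{-1}\Delta . \tag{2}$$

## 2 A Static Factorization

### 2.1 The Separator Tree

A *separator tree* for a matrix partitions its indices into sets $P_v$, possibly empty, attached to the nodes of a rooted tree. Every nonzero entry must link indices at the same node, or at a node and one of its ancestors. Let $I_v$ be the set of indices in the subtree of $v$. Let $\partial_v$ be the set of indices outside $I_v$ that are linked to $I_v$.

The tree is *regular* if it is a complete binary tree of depth $\lfloor\log_2n\rfloor$ and every node $v$ of depth $i$ satisfies

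$$|P_v|+|\partial_v|=O(N2^{-\gamma i}).$$

The following construction uses the balancing idea of Bhatt and Leighton [2].

**Lemma 2.1** *A regular tree for an admissible matrix can be found in $O(n^{5/4})$ operations.*

**Proof:** It suffices to treat the graph on the groups. Afterward we expand the groups and put the dense indices at the root.

First consider an $m$-vertex graph in $\mathcal G$ whose vertices have two colors. We claim that removing $O(m^\gamma)$ vertices leaves two nonadjacent parts, each with at most half the vertices of each color.

Order the vertices recursively, listing $V_1$, then $V_2$, then $S$. Cut this order after some vertex. The later endpoint of any edge crossing the cut lies in a separator on the recursion path of that vertex. These separators have total size $O(m^\gamma)$.

Remove at most two vertices so that the color counts are even, say $2a$ and $2a'$. Slide a window of $a+a'$ consecutive vertices from the first half of the order to the second. Its count of the first color changes by at most one per step, and the initial and final counts sum to $2a$. Some window therefore contains exactly half of each color. Removing the separators for the two ends of this window proves the claim. The work is $O(m^{5/4})$.

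Now build the tree downward. Each node receives disjoint sets $I,X$, where $X$ contains all outside neighbors of $I$. At the root, $I$ is the whole vertex set and $X=\emptyset$. Apply the claim to the graph on $I\cup X$, with colors $I$ and $X$, obtaining $V_1,S,V_2$. Put $P_v=S\cap I$, and give child $j$ the sets

$$V_j\cap I,\qquad (V_j\cap X)\cup S.$$

At the last level put $P_v=I$.

At depth $i$ we have $|I|\le\nu:=n/2^i$. Suppose $|X|\le c\nu^\gamma$. Since $\nu\ge1$, we have $|S|\le\beta(1+c)^\gamma\nu^\gamma$ for a constant $\beta$ independent of $c$. Because $\gamma<1$, a sufficiently large $c$ satisfies

$$c/2+\beta(1+c)^\gamma\le c\,2^{-\gamma}.$$

The bound on $|X|$ then passes to the children, so the tree is regular. The total work is $\sum_i2^iO((n/2^i)^{5/4})=O(n^{5/4})$. ∎

### 2.2 Factoring the Matrix

A nonsingular matrix can have singular diagonal blocks. We therefore use multifrontal elimination with delayed pivots [7]. Related treatments of vanishing pivots in exact arithmetic appear in [1,9].

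**Lemma 2.2** *Given a nonsingular matrix $M$ and a regular tree, we can compute $\det M$ and a block triangular factorization $M=LU$, up to permutations, in $O(N^\omega)$ operations. Each node $v$ has pivot rows $R_v$, pivot columns $C_v$, and further sets $R_v',C_v'$, with the following properties.*

1. *Block column $v$ of $L$ is supported on $R_v\cup R'_v$, and block row $v$ of $U$ is supported on $C_v\cup C'_v$. The inverses of their pivot blocks are stored.*
2. *The set $R_v\cup R_v'$ contains $P_v$ and the sets $R_w'$ of the children $w$ of $v$. Every row in $R_v'$ is a pivot at a proper ancestor of $v$. The same statements hold for columns.*
3. *At depth $i$, all four sets have size $O(N2^{-\gamma i})$.*

**Proof:** Process children before parents. On reaching $v$, call the uneliminated rows and columns of $I_v$ *candidates*. There are equally many of each.

In the current Schur complement, candidate rows have nonzeros only in candidate columns and in $\partial_v$. Indeed, eliminations below $v$ add to them only multiples of rows of $I_v$, and eliminations in unrelated subtrees do not affect them. The corresponding statement holds for candidate columns.

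Choose a largest nonsingular submatrix of the candidate block, with rows $R_v$ and columns $C_v$, and eliminate it. What remains of the candidate block is zero. The remaining candidate rows are thus supported on $\partial_v$. They are independent, since the Schur complement is nonsingular, so there are at most $|\partial_v|$ of them. Let $R_v'$ consist of these rows and $\partial_v$, and define $C_v'$ similarly. Nothing remains at the root.

For each child $w$ we have $\partial_w\subseteq P_v\cup\partial_v$. The number of candidate rows at $v$ is at most $|P_v|+\sum_w|\partial_w|$. Properties 1–3 follow.

The elimination at $v$ changes only the block $R_v'\times C_v'$, and the accumulated changes are passed to the parent. Hence a node of depth $i$ needs a bounded number of dense matrix operations of order $O(N2^{-\gamma i})$. Since $\gamma\omega>1$, the total is

$$\sum_i2^iO\big((N2^{-\gamma i})^\omega\big)=O(N^\omega).$$

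The determinant is the product of the pivot determinants and the permutation signs. ∎

We call the column indices of $L$, which are also the row indices of $U$, *positions*. Each position belongs to a node.

Consider forward substitution for $L^{-1}e_t$. By properties 1 and 2, it visits only the path from the node of $t$ to the root, and after node $v$ its residual is supported on $R_v'$. Thus $L^{-1}e_t$ is supported on the $O(N)$ positions of that path. The same holds for $e_t^TU^{-1}$. This is the principle of sparse vector methods [23]. Following the whole path, however, costs order $N^2$.

### 2.3 Solving with Many Right-Hand Sides

Let $2\le\rho<N$, and let $d$ be the least depth with $N2^{-\gamma d}\le\rho$. Call the nodes of depth less than $d$ *upper*, and call the subtrees rooted at depth $d$ *pieces*. Put

$$T=N\rho+N^2\rho^{\omega-3}\log n .$$

If we stop the substitutions for $e_t$ on reaching an upper node, we obtain

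$$e_t=Lp_t+r_t,\qquad e_t^T=\tilde p_t^TU+\tilde r_t^T. \tag{3}$$

Here $r_t$ is supported on pivot rows of upper nodes, and $\tilde r_t$ on pivot columns of upper nodes. If $t$ lies at an upper node, then $p_t=\tilde p_t=0$. The bounds on block sizes decrease geometrically down a piece. Therefore all four vectors have $O(\rho)$ nonzeros and can be computed in $O(\rho^2)$ operations.

Next consider substitution through *all* the upper nodes with $O(\rho)$ right-hand sides. Since $\gamma\ge1/2$, fast multiplication performs it in

$$\sum_{i<d}2^iO\big((N2^{-\gamma i})^2\rho^{\omega-2}\big)=O(N^2\rho^{\omega-2}\log n)=O(\rho T) \tag{4}$$

operations. The next two lemmas combine (3) and (4).

**Lemma 2.3** *After $O(NT)$ further operations, we can compute $e_t^TU^{-1}$ and $L^{-1}e_t$ for any $t$ in $O(N\rho)$ operations.*

**Proof:** We store the rows of $U^{-1}$ indexed by the pivot columns of upper nodes.

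To compute them, give each upper position a *slot*. The slot is the rank of the position within its node plus the number of positions at proper ancestors. There are $O(N)$ slots, and the positions on any path to the root have distinct slots. Let $\Omega$ be the zero-one matrix whose row for an upper position marks its slot and whose other rows vanish.

Back substitution through the upper nodes gives the required rows of $U^{-1}\Omega$. Taking $\rho$ columns at a time, this costs $O((N/\rho)\rho T)$ by (4). Each row of $U^{-1}$ is supported on one path, so it can be read off from its product with $\Omega$.

By (3), $e_t^TU^{-1}=\tilde p_t^T+\tilde r_t^TU^{-1}$. The last term combines $O(\rho)$ stored rows, each with $O(N)$ nonzeros. The argument for $L$ is the transpose of this one. ∎

**Lemma 2.4** *Let $W$ have $O(\rho)$ columns and $O(N)$ nonzero rows. In $O(\rho T)$ operations we can build a representation of $Y=M^{-1}W$ from which any row of $Y$ can be computed in $O(\rho^2)$ operations. The same holds for $M^{-T}W$.*

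**Proof:** By (3),

$$V:=L^{-1}W=\sum_tp_tW_{t*}+L^{-1}\sum_tr_tW_{t*},$$

where $t$ ranges over the nonzero rows of $W$. Each term of either sum costs $O(\rho^2)$, including the computation of $p_t$ and $r_t$. The two sums therefore cost $O(N\rho^2)=O(\rho T)$. The second sum is supported on upper pivot rows, so (4) bounds the cost of applying $L^{-1}$ to it.

Store the rows of $V$ produced in this way, with an array of $O(n)=O(N^2)$ pointers. Back substitute through the upper nodes only, and store the resulting rows of $Y=U^{-1}V$. This again costs $O(\rho T)$.

For any $t$, equation (3) gives

$$Y_{t*}=\tilde p_t^TV+\tilde r_t^TY .$$

The right side combines $O(\rho)$ stored rows of length $O(\rho)$. For $M^T$, exchange the roles of $L$ and $U^T$. ∎

## 3 A Dynamic Algorithm

### 3.1 The Data Structure

Let $M_0$ be admissible and nonsingular, and prepare it as in Lemmas 2.1–2.3. We first handle $O(N)$ updates that preserve nonsingularity. They may involve arbitrary entries, whether or not those entries respect the tree.

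Divide the updates into *batches* of $\rho$. Let $M_j$ be the matrix after batch $j$, and let $G_j=M_j^{-1}$. Let $\Sigma_j$ be the set of $O(\rho)$ indices touched by that batch, and write $Z_j=Z_{\Sigma_j}$. Define

$$Y_j=G_{j-1}Z_j,\qquad \tilde Y_j=G_{j-1}^TZ_j .$$

Applying (2) to each batch gives matrices $Q_i$ of order $O(\rho)$ such that

$$G_j=U^{-1}L^{-1}-\sum_{i\le j}Y_iQ_i\tilde Y_i^T . \tag{5}$$

Writing out $Y_j$ would cost order $n$ per update. Consider instead

$$W_j=M_0Y_j,\qquad \tilde W_j=M_0^T\tilde Y_j.$$

Equation (5) yields

$$W_j=Z_j-\sum_{i<j}W_i\,(Q_i\tilde Y_i^TZ_j),\qquad
\tilde W_j=Z_j-\sum_{i<j}\tilde W_i\,(Q_i^TY_i^TZ_j). \tag{6}$$

By induction, the nonzero rows of both matrices lie in $\Sigma_1\cup\dots\cup\Sigma_j$, which has size $O(N)$. Thus Lemma 2.4 applies to every $Y_j$ and $\tilde Y_j$, always with the factorization of $M_0$.

*Snapshot $j$* consists of the data for $M_0$ and, for each $i\le j$, the matrices $Q_i,W_i,\tilde W_i$ and the representations of $Y_i,\tilde Y_i$. The *label* of an index $t$ in this snapshot consists of

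$$e_t^TU^{-1},\qquad L^{-1}e_t,\qquad e_t^TY_iQ_i,\qquad \tilde Y_i^Te_t,\qquad Q_i\tilde Y_i^Te_t\qquad(i\le j).$$

**Lemma 3.1** *A label can be computed in $O(N\rho)$ operations. Given the labels of $s$ and $t$, entry $(s,t)$ of $G_j$ can be computed in $O(N)$ operations.*

**Proof:** Lemma 2.3 supplies the first two vectors. The others cost $O(\rho^2)$ for each of the $O(N/\rho)$ values of $i$. In (5), the first term is an inner product over the common part of two paths, and each remaining term is an inner product of length $O(\rho)$. ∎

### 3.2 Absorbing a Batch

**Lemma 3.2** *Given snapshot $j-1$ and batch $j$, we can construct snapshot $j$ in $O(\rho T)$ operations, leaving snapshot $j-1$ intact.*

**Proof:** Compute the labels of the indices in $\Sigma_j$, and from them the matrix $(G_{j-1})_{\Sigma_j}$. This costs $O(N\rho^2)$. Formula (2) then gives $Q_j$ in $O(\rho^3)=O(N\rho^2)$ operations.

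The parenthesized matrices in (6) are parts of the labels just computed. After stacking its terms, each sum in (6) is one product of an $O(N)\times O(N)$ matrix and an $O(N)\times O(\rho)$ matrix. It costs $O(N^2\rho^{\omega-2})$.

Finally, apply Lemma 2.4 to $W_j$ and $\tilde W_j$. All of these steps only append data. ∎

### 3.3 Handling a Single Update

The updates made since a snapshot are handled by a *session*. Let $G$ be the inverse represented by the snapshot, let $M$ be the current matrix, and let $\Sigma$ contain the indices touched since the snapshot. The session stores the labels of $\Sigma$, the matrix $G_\Sigma$, and a matrix $Q$ satisfying

$$M^{-1}=G-GZ_\Sigma QZ_\Sigma^TG. \tag{7}$$

Initially $\Sigma=\emptyset$.

**Lemma 3.3** *A session that receives $O(\rho)$ updates can perform each update and each query in $O(N\rho)$ operations. Each update also yields the ratio of the new determinant to the old one.*

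**Proof:** By (7), a query needs two new labels, $O(\rho)$ entries of $G$, and one product with $Q$. Lemma 3.1 gives the bound.

For an update touching a set $\Sigma'$, first add $\Sigma'$ to $\Sigma$. Compute the new labels, extend $G_\Sigma$, and pad $Q$ with zeros.

A bounded number of queries gives $(M^{-1})_{\Sigma'}$. From it we obtain the determinant ratio and the matrix $Q'$ of (2) for this update. Pad $Q'$ with zeros to order $|\Sigma|$. Since

$$M^{-1}Z_\Sigma=GZ_\Sigma(I-QG_\Sigma),\qquad Z_\Sigma^TM^{-1}=(I-G_\Sigma Q)Z_\Sigma^TG,$$

equation (7) is restored by

$$Q:=Q+(I-QG_\Sigma)\,Q'\,(I-G_\Sigma Q).$$

The matrix $Q'$ has a bounded number of nonzeros. We therefore need only a bounded number of columns of the left factor and rows of the right factor, and the assignment costs $O(\rho^2)$. ∎

### 3.4 A Proof of the Running Time

Figure 1 spreads the construction of each snapshot over the following batch, as is usual in worst-case dynamic algorithms. We take $\rho$ even. Queries go to the current session.

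```
open a session on snapshot 0 and make it current
for j = 1, 2, ... do
    for each update in batch j do
        give the update to the current session
        if j > 1 and the update is in the first half of the batch then
            perform the next O(T) operations in building snapshot j-1
        else if j > 1 then
            give the next two updates of batch j, starting from its
            first, to a new session on snapshot j-1
        endif
    enddo
    if j > 1 then make the new session current
enddo
```

**Figure 1: The Update Schedule**

**Theorem 3.4** *Let a matrix over any field be admissible and nonsingular, both initially and after every update. There is a deterministic algorithm that maintains its determinant and performs each update and each query in $O(T)$ worst-case operations, where*

$$T=O\big(N^{1+1/(4-\omega)}\log n\big).$$

*The set-up cost and the storage are $O(NT)$. For $\gamma=1/2$, these bounds are $O(n^{0.808})$ per update or query and $O(n^{1.308})$ for set-up and storage.*

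**Proof:** Choose an even $\rho=\Theta(N^{1/(4-\omega)})$. This gives the stated bound on $T$.

Lemmas 2.1–2.3 cost $O(n^{5/4}+N^\omega+NT)$. We have $n^{5/4}\le N^{5/2}=O(NT)$. Also $\omega\le2+1/(4-\omega)$, because $(\omega-2)(4-\omega)\le1$. Hence the set-up cost is $O(NT)$.

In Figure 1, Lemma 3.2 ensures that the snapshot is finished halfway through the batch. The new session catches up at the end of the batch, and no session receives more than $2\rho$ updates. By Lemma 3.3, one such structure handles $O(N)$ updates at worst-case cost $O(T)$ each, in storage $O(NT)$.

For an unlimited sequence, apply the same schedule at a larger scale. Divide the updates into periods of even length $\Theta(N)$. During the first half of a period, set up a new structure, with a new tree, for the matrix as it stood at the start of that period. A second copy of the sparse matrix, advanced from a list of the updates, provides this input. During the second half, give the period's updates to the new structure two at a time. Switch to it when the period ends.

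This adds $O(T)$ operations per update. Only two structures exist at once, and each receives $O(N)$ updates. ∎

From now on $T$ has the value in Theorem 3.4.

## 4 Binding and Freeing Variables

### 4.1 Representing the Free Set

Binding a variable removes a whole row and column from $A_F$. Bordering turns this into an update in our sense, whatever the degree of the variable. Let $B$ be the complement of $F$, and put

$$K(A,F)=\begin{pmatrix}A&D_B\\D_B&D_F\end{pmatrix}.$$

Each index $t$ of $A$ has a *partner* in the second block. Grouping partners together shows that $K=K(A,F)$ is admissible when $A$ is. Moving one index between $F$ and $B$ changes three entries, and

$$\det K=(-1)^{|B|}\det A_F.$$

When $A_F$ is nonsingular, the solution of $K\binom xy=\binom fc$ is

$$x_B=c_B,\quad x_F=A_F^{-1}(f_F-A_{FB}c_B),\quad y_F=c_F,\quad y_B=f_B-(Ax)_B. \tag{8}$$

Here $A_{FB}=Z_F^TAZ_B$. In particular, the two diagonal blocks of $K^{-1}$ are

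$$Z_FA_F^{-1}Z_F^T\quad\text{and}\quad D_F-Z_B\Gamma Z_B^T,\qquad \Gamma=A_B-A_{BF}A_F^{-1}A_{FB}. \tag{9}$$

**Corollary 4.1** *In (1), let $A$ be admissible. Let variables be bound or freed one at a time, with $A_F$ always nonsingular, and let $x$ be the stationary point of $q$ with the bound variables held fixed. After $O(NT)$ set-up operations, each change costs $O(T)$ operations. Within the same bound we obtain $\det A_F$, $q(x)$, any entry of $A_F^{-1}$, or any component of $x$ or of $Ax+b$.*

**Proof:** Let $c$ contain the values of the bound variables, with zeros elsewhere, and let $z=\binom{-b}{c}$. By (8),

$$K^{-1}z=\binom{x}{-(Ax+b)},\qquad z^TK^{-1}z=-2q(x).$$

These quantities and $K^{-1}$ are blocks of the inverse of

$$\begin{pmatrix}1&-z^T&0\\0&K&-z\\0&0&1\end{pmatrix}.$$

This matrix is admissible, with two additional dense indices. Apply Theorem 3.4. ∎

### 4.2 Handling Singularity

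For a symmetric matrix $H$ that may be singular, we maintain a set $S$ such that $H_S$ is nonsingular and $|S|=\operatorname{rank}H$. Let $\Gamma$ be the Schur complement of $H_S$ in $H$. Figure 2 restores these properties when $H$ is updated.

```
while some index t touched by the update is in S do
    if entry (t,t) of the inverse of H_S is nonzero, remove t from S
    otherwise find s such that entry (s,t) of that inverse is nonzero,
        and remove s and t together
enddo
apply the update to H
while Γ is nonzero do
    find a nonzero row t of Γ
    if Γ(t,t) is nonzero, add t to S
    otherwise find s such that Γ(s,t) is nonzero, and add s and t together
enddo
```

**Figure 2: The Rank Update**

We cannot afford to scan a vector for a nonzero. We use the familiar device of binary search on random linear combinations, arranged so that the separator tree survives.

**Theorem 4.2** *Let $H$ be initially zero and remain symmetric and admissible under updates. Suppose we can sample uniformly from a set $\Lambda$ of field elements. After $O(NT)$ set-up operations, we can maintain the rank of $H$ in $O(T)$ worst-case operations per update. Over the reals we can also maintain its inertia. The probability of any failure during $m$ updates is $O(m\log n/|\Lambda|)$, even if the updates depend on earlier answers.*

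**Proof:** First suppose that all searches in Figure 2 succeed.

Removing a set $E$ from $S$ preserves nonsingularity exactly when $(H_S^{-1})_E$ is nonsingular. Adding $E$ preserves it exactly when $\Gamma_E$ is nonsingular. Each block used is a nonzero scalar or has the form $\left(\begin{smallmatrix}0&a\\a&*\end{smallmatrix}\right)$ with $a\ne0$. The update itself leaves $H_S$ unchanged. Thus $H_S$ is always nonsingular.

The first loop removes $O(1)$ indices, and the update changes the rank by $O(1)$. Since $\operatorname{rank}\Gamma=\operatorname{rank}H-|S|$, the second loop ends after $O(1)$ passes, with $|S|=\operatorname{rank}H$.

Inertia is additive over Schur complements. An addition therefore adds the inertia of $\Gamma_E$ to that of $H_S$, and a removal subtracts the inertia of $(H_S^{-1})_E$. When $\Gamma=0$, the matrices $H$ and $H_S$ have the same numbers of positive and negative eigenvalues.

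We now implement the searches. Number the indices of $H$ in postorder of its separator tree, so that each $I_v$ is an interval. Let $J$ have ones on the diagonal and minus ones on the subdiagonal. Multiplication by $J^{-1}$ forms prefix sums. Choose vectors $\xi,\eta$ with independent entries from $\Lambda$, and put $\Xi=\operatorname{diag}(\xi)$ and $z=\binom{0}{(I-D_S)\eta}$. With $K=K(H,S)$, we maintain the nonsingular matrix

$$\hat K=\begin{pmatrix}J\oplus J&-(\Xi\oplus\Xi)&0\\0&K&-z\\0&0&1\end{pmatrix}.$$

One query gives any $\xi$-weighted prefix sum of either half of a column of $K^{-1}$, or of $K^{-1}z$. By (9), this covers the columns of $H_S^{-1}$, the columns of $\Gamma$, and the product of $\Gamma$ with the corresponding part of $\eta$, up to sign and padding with zeros.

Such a sum is a polynomial of degree at most two in $\xi,\eta$. For a column, the polynomial is nonzero exactly when the prefix contains a nonzero entry. For the product with $\eta$, it is nonzero exactly when the prefix contains a nonzero row of $\Gamma$. A nonzero polynomial of degree at most two vanishes with probability at most $2/|\Lambda|$ [22]. Unless this happens, binary search finds the first nonzero entry or row, or shows that there is none, in $O(\log n)$ queries.

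Each query costs $O(N\rho)$ by Lemma 3.3, and $N\rho\log n=O(T)$ for our choice of $\rho$. Figure 2 makes $O(1)$ searches and $O(1)$ updates to $\hat K$, so it costs $O(T)$.

Until a test fails, neither the answers nor $S$ depend on $\xi,\eta$. A union bound along the failure-free execution therefore gives the stated probability.

It remains to give $\hat K$ a regular tree. Keep partners together, and put the last index at the root. Put the two variables for the $i$th prefix sums at the lowest common ancestor of the nodes of $i$ and $i+1$, and put the final pair at the root.

Prefix variables $i-1$ and $i$ both lie on the path from the node of $i$ to the root, so this is a separator tree. Node $v$ receives $O(|P_v|+1)$ new indices. If $I_v$ is the interval $[a,a']$, then only prefix variables $a-1$ and $a'$ can join its boundary. The tree is therefore regular.

Section 3 uses admissibility only to obtain a regular tree. At each rebuilding we form $J$ from the new tree of $H$. The changes to $K$ and $z$ can be replayed in either numbering, so the schedule of Theorem 3.4 applies. ∎

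Any admissible symmetric matrix can be loaded with $O(n)$ updates. The matrix $K(A,F)$ has $n$ more positive eigenvalues and $|B|$ more negative eigenvalues than $A_F$. Taking $H=K(A,F)$ thus maintains the inertia of $A_F$ along an arbitrary sequence of single changes to $F$. In particular, it decides whether $A_F$ is positive definite or positive semidefinite.

For an unsymmetric admissible matrix $M$, take $H=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$, whose rank is twice that of $M$.

### 4.3 Two Consequences for Graphs

Matrix rank has been used for matchings in static planar graphs [19] and in dynamic general graphs [21]. We can now treat dynamic planar graphs.

**Corollary 4.3** *Let edges be inserted into and deleted from an $n$-vertex graph that remains planar, or continues to exclude a fixed minor. After polynomial preprocessing, the following hold.*

1. *The size of a maximum matching can be maintained in $O(n^{0.808})$ worst-case time per change on a word RAM, with high probability over any polynomial number of changes.*
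2. *If the graph remains connected and has positive edge weights, each change and each exact effective resistance query takes $O(n^{0.808})$ arithmetic operations, deterministically.*

**Proof:** The Tutte matrix has entries $x_{st}$ and $-x_{st}$ for each edge $\{s,t\}$. Its rank is twice the maximum matching size [18]. Substituting independent random residues modulo a prime $p$ preserves the rank with probability at least $1-n/p$ [22]. Choose $p$ of sufficiently large polynomial size and apply Theorem 4.2. The logarithmic cost of field operations is absorbed by the rounding of the exponent.

For the second statement, delete one fixed row and column from the Laplacian. The result is nonsingular, an edge change alters at most four entries, and an effective resistance is a signed sum of at most four entries of the inverse. Apply Theorem 3.4. ∎

## 5 Computing Whole Search Directions

A complete iteration needs every component of the search direction. For $\gamma>1/2$, most of the cost of a triangular solve lies near the root of the tree. We replace that part of the factorization by an explicit inverse, which we update lazily as in [20].

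We use algorithm *GSA* of [4], which frees one variable at a time and takes two kinds of steps. If $A_F$ is positive definite, it follows the Newton direction. Otherwise $F=F'\cup\{t\}$, where $t$ is the variable last freed and $A_{F'}$ is positive definite. In this case it follows, up to sign, the direction

$$s_t=1,\qquad s_{F'}=-A_{F'}^{-1}A_{F't}. \tag{10}$$

The curvature along this direction is $\tau=a_{tt}-A_{tF'}A_{F'}^{-1}A_{F't}$, and $A_F$ is positive definite exactly when $\tau>0$.

Put $\omega=2.372$, $\mu=0.528$, and $\lambda=1-\mu+\mu/\gamma$. We use the result of [24] that a $k\times k^\mu$ matrix and a $k^\mu\times k$ matrix can be multiplied in $O(k^{1+2\mu})$ operations.

**Theorem 5.1** *Let $\gamma>1/2$, and let $A$ in (1) be admissible and possibly indefinite. Suppose we are given a feasible starting point and a free set on which $A$ is positive definite. After $O(n^{\omega/\lambda})$ set-up operations, the iterates of GSA can be computed exactly in $O(n^{(1+\mu)/\lambda})$ amortized operations per variable bound or freed. The storage is $O(n^{2/\lambda})$. The cost includes the search directions, gradients, ratio tests, and choices of variables to free.*

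The exponent $(1+\mu)/\lambda$ is less than $2\gamma$. For three-dimensional meshes, $\lambda=1.264$. The set-up cost is then $O(n^{1.877})$, the cost per change is $O(n^{1.209})$, and the storage is $O(n^{1.583})$.

**Proof:** First suppose that $A_F$ remains positive definite. Let $K=K(A,F)$, and take a regular tree for $A$ with each partner placed beside its index. This tree is valid for every $F$.

Cut the tree as in Section 2.3, now with $\rho=\lceil n^{\mu/\lambda}\rceil$, and put $k=n^{1/\lambda}$. There are $O(n/\rho^{1/\gamma})=O(k/\rho)$ pieces. The set $E$ of indices at upper nodes has size

$$\sum_{i<d}2^iO(N2^{-\gamma i})=O(k).$$

Let $P$ be its complement. The matrix $K_P$ is block diagonal, with one block per piece. The block for a piece with index set $I$ is $K(A_I,F\cap I)$, which is nonsingular because $A_{F\cap I}$ is positive definite.

Lemma 2.2, applied to a piece, factors its block in $O(\rho^\omega)$ operations. A solve with these factors costs

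$$\sum_i2^iO\big((\rho2^{-\gamma i})^2\big)=O(\rho^2),$$

since $\gamma>1/2$. A solve with $K_P$ therefore costs $O(k\rho)$. Note also that $n=O(k\rho)$.

We store $\Phi=(K^{-1})_E$ as $\Phi_0-Y\tilde Y^T$, where $\Phi_0$ is explicit and $Y,\tilde Y$ have $O(\rho)$ columns. The solution of $Kw=f$ is

$$w_E=\Phi\,(f_E-K_{EP}K_P^{-1}f_P),\qquad w_P=K_P^{-1}(f_P-K_{PE}w_E). \tag{11}$$

If $f$ is a unit vector, the vector multiplied by $\Phi$ is either a unit vector or is supported on the boundary of one piece. It thus has $O(\rho)$ nonzeros. Since $K$ has $O(n)$ nonzeros, (11) gives a whole column of $K^{-1}$ in $O(k\rho)$ operations.

To bind or free a variable, compute the columns of $K^{-1}$ for it and its partner. By symmetry these also give the rows, so (2) supplies a correction to $K^{-1}$ of rank at most two. Append the restrictions of its factors to $Y$ and $\tilde Y$. Refactor the affected piece, if there is one, at cost $O(\rho^\omega)=O(k\rho)$.

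After every $\rho$ changes, subtract $Y\tilde Y^T$ from $\Phi_0$ and empty $Y$ and $\tilde Y$. This costs $O(k^{1+2\mu})=O(k\rho^2)$, which is $O(k\rho)$ per change.

We also store $K^{-1}z$, with $z$ as in Corollary 4.1. Both $K$ and $z$ change in a bounded number of entries, so (2) updates this vector from a bounded number of inverse columns. Its first half, minus the current iterate, is the Newton step.

For the set-up, form $K_E-K_{EP}K_P^{-1}K_{PE}$ using $O(\rho)$ solves per piece, and invert it. Then compute $K^{-1}z$ by (11). The cost is $O(k\rho^2+k^\omega)=O(k^\omega)$, and the storage is $O(k^2)$.

Now allow the second kind of step. When *GSA* frees $t$, keep $t$ bound in the data structure, which then represents $F'$. By (8), the inverse column for the partner of $t$ contains the direction (10) and the number $-\tau$. Binding other variables only shrinks $F'$, so $A_{F'}$ remains positive definite. Free $t$ in the data structure as soon as $\tau>0$. If *GSA* binds $t$ first, simply record its new value in $z$.

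Finally, the gradient, the ratio test, and the choice of a variable each cost $O(n)$. Every step ends either with a variable being bound, or at a stationary point where *GSA* frees a variable or stops. Thus the number of steps is at most one more than the number of changes. ∎

## 6 Limits on Further Improvement

The next result relates our problem to two problems that have no sparsity. Its second part follows the clique reductions of Jin and Xu [13].

**Theorem 6.1** *Consider nonsingular matrices on a square five-point mesh with two unknowns per point, over a field of characteristic zero or greater than $m^2$. Suppose that updates and queries cost $O(n^\kappa)$ operations after $O(n^{1+\kappa})$ set-up operations. Then:*

1. *updates and queries for arbitrary nonsingular matrices of order $m$ cost $O(m^{2\kappa})$ operations, after polynomial set-up;*
2. *an $m$-vertex graph can be tested for a clique of size four in $O(m^{2+2\kappa})$ operations.*

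**Proof:** Given $M$ of order $m$, place unknowns $x_{ij},y_{ij}$ at point $(i,j)$ of an $m\times m$ grid. For $i\ne j$, assign to $x_{ij}$ the equation $x_{ij}=x_{i'j}$, where $i'$ is one step from $i$ toward $j$. Assign to $y_{ij}$ the equation

$$y_{ij}=M_{ij}x_{ij}+\sum_{j'}y_{ij'},$$

where $j'$ ranges over the values $j\pm1$ in $\{1,\dots,m\}$ that are farther from $i$ than $j$ is. Assign to $x_{ii}$ the equation $y_{ii}=f_i$.

These equations copy $x_{jj}$ along column $j$ and accumulate $y_{ii}=\sum_jM_{ij}x_{jj}$ along row $i$. The mesh matrix is therefore nonsingular exactly when $M$ is, and its inverse contains $M^{-1}$. Each entry of $M$ occurs in it once. This proves the first statement.

For the second, let $E$ be the adjacency matrix of the graph and let $D$ be diagonal. Let $M$ be block upper bidiagonal, with six identity blocks on the diagonal and superdiagonal blocks $-E,-D,-E,-D,-E$. The upper right block of $M^{-1}$ is $EDEDE$.

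For each vertex $v$, use $O(m)$ updates to make $D$ the indicator of its neighbors. For each neighbor $w$, query entry $(w,w)$ of that block. The entry counts the ordered pairs of adjacent common neighbors of $v$ and $w$. It is less than $m^2$, and it is nonzero exactly when $v$ and $w$ lie in a clique of size four. We use $O(m^2)$ updates and queries in all. ∎

To our knowledge, every algorithm that detects such cliques in $O(m^{4-\delta})$ time uses fast matrix multiplication. This suggests that fast multiplication cannot be removed from Theorem 3.4. Also, an exponent $\kappa\le0.7$ would improve on the dense bound of [3]. These observations are evidence, not unconditional lower bounds.

## 7 Conclusion

We have shown that a sparse linear system with small separators can be kept up to date, exactly, in fewer operations than it takes to rewrite the affected part of its triangular factor. On planar and minor-free graphs the cost is sublinear. On three-dimensional meshes the improvement extends to complete active set iterations.

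Three questions remain. First, our planar exponent approaches $3/4$ as $\omega$ approaches 2, and we do not know whether this limit is optimal. Second, both algorithms use more space than one Cholesky factor, and it would be useful to know whether that is necessary. Third, our formulas can lose accuracy near a singular matrix, so a numerically stable algorithm with comparable bounds would need further ideas.
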